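# Recovering the Weight from the Finite $n$ Largest Eigenvalue Distribution: Uniqueness Results for $\beta=1,4$ and Counterexamples for Large $\beta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distribution of the largest eigenvalue, for a single size $n$, identifies the weight of a $\beta$-ensemble. For $\beta=1$ we prove that it does, among all weights, under a left tail condition satisfied by every log-concave weight. This characterizes GOE$_n$. For a class of potentials containing all confining polynomials, we relate the question to the zeros of one Laplace transform that depends only on $n$ and $\beta$. We compute it for $\beta=4$ and deduce that GSE$_n$ is characterized among potentials that are semiconvex near $-\infty$. In contrast, there is an absolute constant $\beta_0$ such that, for $\beta>\beta_0$ and $n\ge3$, a continuum of uniformly convex potentials has exactly the largest eigenvalue distribution of the Gaussian $\beta$-ensemble.

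## 1 Introduction

Applications of Random Matrix Theory often observe only the largest eigenvalue, so it matters how much of the model this one variable retains. In the large $n$ limit it retains very little, by edge universality [5].

At finite $n$, Choup [4], building on Tracy and Widom [12], emphasizes that the three Gaussian distribution functions are governed by the same two functions $q_n$ and $p_n$. He also adjusts a constant in the scaling to bring them closer to their limits (see also [8]). This suggests the converse question. Is one such distribution function already a complete description of the ensemble, or can the weight be adjusted without changing it at all?

We take only this motivation from [4]. Its hyperbolic closed formulas are not used, and they need correction. In its notation, $q_1>0$ and $p_1=\psi/F_{1,2}$, so for $n=1$ the right side of its symplectic formula is unbounded as $t\to-\infty$.

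Fix $n\ge2$ and $\beta>0$. A *weight* is a measurable $w\ge0$ with $0<\int(1+|x|)^{\beta(n-1)}w\,dx<\infty$. It defines the density
$$\mathbb P_{n\beta}(x_1,\dots,x_n)=C_{n\beta}\,|\Delta(x)|^\beta\prod_jw(x_j),\qquad \Delta(x)=\prod_{i<j}(x_j-x_i),$$
and the distribution function $F_{n,\beta}(t;w)=\mathbb P(\lambda_{\max}\le t)$. When $w=e^{-V}$ we call $V$ the potential. The Gaussian ensembles have $V=\beta x^2/2$.

A weight $\tilde w$ is a *twin* of $w$ if $F_{n,\beta}(\cdot\,;\tilde w)=F_{n,\beta}(\cdot\,;w)$. The twin is *trivial* if it is almost everywhere a constant multiple of $w$.

For $\beta=0$ the points are independent and $F_{n,0}$ is the $n$th power of their distribution function (cf. [13]), so all twins are trivial. The classical characterization of the Gaussian ensembles uses invariance and independence of the entries [10]. The recent characterization of the limit processes in [3] uses the full hierarchy of loop equations. We know of no published result on twins in the cases treated here.

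We will use two known theorems.

**Theorem 1.1** (Purbhoo [11, Theorem 1.1]). *Let $M$ be a real $N\times n$ matrix of rank $n$ whose maximal minors $\det M[I]$ are nonnegative. Then $\sum_I\det M[I]\prod_{i\in I}z_i\ne0$ whenever all $\operatorname{Im}z_i>0$.*

**Theorem 1.2** (Paley–Wiener, Wiener; see [7, Ch. 2, §4]). *Let $\kappa\in L^1(0,\infty)$ be real, with Laplace transform $\hat\kappa$.*

*(i) If $1+\hat\kappa\neq0$ on $\operatorname{Re}s\ge0$, then $g+\kappa+g*\kappa=0$ has a real solution $g\in L^1(0,\infty)$.*

*(ii) If $1+\hat\kappa\ne0$ on a line $\operatorname{Re}s=\gamma>0$, it has a real solution on $\mathbb R$ with $e^{-\gamma y}g(y)\in L^1(\mathbb R)$.*

### 1.1 Statement of our results

Let $a\ge-\infty$ be the left end of the essential support of $w$. We call $w$ *regular* if there are $b>a$ and $C$ such that, for each $t\in(a,b)$, some $\ell=\ell(t)>0$ satisfies
$$w(t)\le Cw(x)\quad(t-\ell<x\le t),\qquad \int_{-\infty}^t\Big(1+\frac{t-x}\ell\Big)^{\beta(n-1)}w(x)\,dx\le C\ell\,w(t).\tag{1.1}$$

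Weights comparable to $(x-a)^\alpha$ near a finite $a$, with $\alpha>-1$, are regular: take $\ell=(t-a)/2$. So are all weights that are log-concave near $a$. Indeed, if $w(a+)>0$ this is the case $\alpha=0$. Otherwise define $\ell$ by $w(t-\ell)=w(t)/e$, and note that $w(t-\ell y)\le w(t)e^{1-y}$ for $y\ge0$.

For the orthogonal ensembles we have the following.

**Theorem 1.3.** *Let $\beta=1$ and $n\ge2$. Every twin of a regular weight is trivial. In particular, up to a constant factor, $e^{-x^2/2}$ is the only weight with the largest eigenvalue distribution of* GOE$_n$.

Call a continuous $V:\mathbb R\to\mathbb R$ *admissible* if $e^{-V}$ is a weight, $V$ is convex and $C^2$ on a left half-line, and
$$V'\to-\infty,\qquad V''/V'^2\to0\qquad(x\to-\infty).$$
Every nonconstant polynomial of even degree with positive leading coefficient is admissible. Call $\tilde V$ *semiconvex near $-\infty$* if $\tilde V+Kx^2$ is finite and convex on a left half-line for some $K$.

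Let $\pi$ be the probability density on $(0,\infty)^{n-1}$ proportional to $|\Delta(y)|^\beta\prod y_i^\beta e^{-y_i}$, and set
$$\Lambda_{n,\beta}(s)=1+\mathbb E_\pi\sum_{i=1}^{n-1}e^{-sy_i}.$$

**Theorem 1.4.** *Let $V$ be admissible.*

*(a) If $\Lambda_{n,\beta}$ has no zero in $\operatorname{Re}s\ge0$, then every twin of $e^{-V}$ whose potential is semiconvex near $-\infty$ is trivial.*

*(b) If $\beta>2$ and $\Lambda_{n,\beta}$ has a zero in $\operatorname{Re}s>0$, then $e^{-V}$ has a family of pairwise non-proportional twins $e^{-V+\delta_\epsilon}$, $|\epsilon|\le\epsilon_0$, with $\|\delta_\epsilon\|_{C^2(\mathbb R)}\le C|\epsilon|$.*

Both alternatives occur.

**Theorem 1.5.** *For every $n\ge2$, $\Lambda_{n,4}$ has no zero in $\operatorname{Re}s\ge0$. Hence, for $\beta=4$, every admissible potential is determined up to an additive constant by $F_{n,4}$, among potentials that are semiconvex near $-\infty$. This applies in particular to* GSE$_n$.

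**Theorem 1.6.** *There is an absolute constant $\beta_0$ such that $\Lambda_{n,\beta}$ has a zero in $\operatorname{Re}s>0$ for all $\beta>\beta_0$ and all $n\ge3$. For these $\beta$ and $n$, every admissible potential has a continuum of nontrivial twins. For the Gaussian potential, the twins can be taken with uniformly convex $C^2$ potentials.*

The restriction $n\ge3$ is needed, since $\Lambda_{2,\beta}(s)=1+(1+s)^{-\beta-1}$ has no zero in $\operatorname{Re}s\ge0$.

In §2 we derive the equation satisfied by a twin. Theorem 1.3 is proved in §3 and Theorem 1.4 in §4. In §5 we compute $\Lambda_{n,4}$, and in §6 we let $\beta\to\infty$. Constants $c,C>0$ may depend on $n$, $\beta$ and $w$, except in §6.

## 2 Derivation of the Equation for a Twin

Allowing also signed or complex $w$, put
$$Z_w(t)=\int_{x_1<\dots<x_n<t}\Delta(x)^\beta\prod_{i\le n}w(x_i)\,dx,$$
$$G_w(t)=\int_{x_1<\dots<x_{n-1}<t}\Delta(x_1,\dots,x_{n-1},t)^\beta\prod_{i<n}w(x_i)\,dx.$$
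Then $Z_w(t)=\int_{-\infty}^twG_w$. For a weight, $F_{n,\beta}=Z_w/Z_w(\infty)$, and $G_w$ is continuous, nondecreasing, and positive exactly on $(a,\infty)$.

Scale a twin $\tilde w$ so that $Z_{\tilde w}=Z_w$. It has the same left end $a$, and $\tilde wG_{\tilde w}=wG_w$ almost everywhere. After a change on a null set,
$$\tilde w=rw,\qquad r=e^\delta=G_w/G_{\tilde w},\tag{2.1}$$
with $r$ continuous and positive on $(a,\infty)$.

Let $\mathbb E_t$ denote expectation for the normalized integrand of $G_w(t)$. This is the law of the other eigenvalues given $\lambda_{\max}=t$. Then (2.1) reads
$$\delta(t)+\log\mathbb E_t\exp\sum_{i<n}\delta(x_i)=0.\tag{2.2}$$
Conversely, every bounded solution of (2.2) is continuous and defines a twin.

**Lemma 2.1.** *If $w$ is regular and $\tilde w$ is any twin, then $\delta$ is bounded on $(a,b)$.*

*Proof.* Let $d=\beta n(n-1)/2$ and $t\in(a,b)$. For $x_i,x_j\le t$ we have
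$$|x_i-x_j|\le\ell\Big(1+\frac{t-x_i}\ell\Big)\Big(1+\frac{t-x_j}\ell\Big).$$
Hence (1.1) gives
$$Z_w(t)\le Cw(t)^n\ell^{n+d},\qquad G_w(t)\le Cw(t)^{n-1}\ell^{n-1+d}.\tag{2.3}$$

Put $f=wG_w$. Integrating only over $(t-\ell,t-\ell/2)$ shows that $G_w(x)\ge cw(t)^{n-1}\ell^{n-1+d}$ for $x\in[t-\ell/2,t]$. So $f(x)\ge cf(t)$ on this interval. Together with (2.3), this gives
$$G_f(t)\ge cf(t)^{n-1}\ell^{n-1+d}\ge cG_w(t)^n.$$

Since $G_{\tilde w}$ is nondecreasing, $\tilde w(x)=f(x)/G_{\tilde w}(x)\ge f(x)/G_{\tilde w}(t)$ for $a<x<t$. Inserting this in the definition of $G_{\tilde w}(t)$ yields $G_{\tilde w}(t)^n\ge G_f(t)$. Thus $r\le C$ on $(a,b)$. It follows that $G_{\tilde w}\le C^{n-1}G_w$ there, that is, $r\ge C^{1-n}$. ∎

**Lemma 2.2.** *Let $w$ be a continuous positive weight and $t_0\in\mathbb R$.*

*(i) A continuous solution of (2.2) that vanishes on $(-\infty,t_0]$ vanishes identically.*

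*(ii) A solution on $(-\infty,t_0]$ with sufficiently small supremum norm $\epsilon$ extends to a solution on $\mathbb R$ bounded by $C\epsilon$.*

*Proof.* Integrating over $[t_0-2,t_0-1]$ gives
$$G_w(t)\ge c(1+|t|)^{\beta(n-1)}\qquad(t\ge t_0).\tag{2.4}$$
For these $t$, the one-point density under $\mathbb E_t$ is therefore at most $C\rho(x)$, where $\rho=(1+|x|)^{\beta(n-1)}w\in L^1$. So the map $T\delta(t)=-\log\mathbb E_te^{\sum\delta(x_i)}$ satisfies $T0=0$ and
$$|T\delta_1(t)-T\delta_2(t)|\le C_M\int_{-\infty}^t|\delta_1-\delta_2|\,\rho\,dx$$
when $t\ge t_0$ and $|\delta_1|,|\delta_2|\le M$ on $(-\infty,t]$. Gronwall's inequality proves (i).

For (ii), truncate $\delta$ at $\pm1$ inside $T$ and solve the resulting Lipschitz Volterra equation by Picard iteration. Gronwall's inequality bounds the solution by $C\epsilon<1$, so the truncation is inactive. ∎

## 3 Finite $n$ Uniqueness for GOE$_n$

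Here $\beta=1$, $w$ is regular, and $\tilde w=rw$ is a twin. For $t>a$ define
$$P_t(z)=Z_{(z-r)w}(t),\qquad Q_t(z)=G_{(z-r)w}(t).$$
These are polynomials of degrees $n$ and $n-1$, with leading coefficients $Z_w(t)$ and $G_w(t)$. The value $\beta=1$ enters only through the next lemma, a standard type of consequence of real stability (cf. [2]).

**Lemma 3.1.** *The zeros $\lambda_1(t)\le\dots\le\lambda_n(t)$ of $P_t$ are real, and*
$$\frac{Q_t(z)}{P_t(z)}=\sum_i\frac{c_i}{z-\lambda_i},\qquad c_i\ge0.$$

*Proof.* Let $W=\int_{-\infty}^tw$. Draw independent points $X_1,\dots,X_N$ with density $w/W$ on $(-\infty,t)$. Apply Theorem 1.1 to the Vandermonde matrix of these points and $t$, listed in increasing order. Give $X_j$ the variable $W(z-r(X_j))/N$, and give $t$ the variable $\xi$.

The resulting polynomial has no zero with $\operatorname{Im}z>0$ and $\operatorname{Im}\xi>0$. By the strong law for $U$-statistics, its coefficients converge almost surely to those of $P_t(z)+\xi Q_t(z)$. By Hurwitz's theorem the limit has no such zero either.

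Letting $\xi\to0$ and using Hurwitz's theorem again shows that the real polynomial $P_t$ has only real zeros. Moreover, $\operatorname{Im}(Q_t/P_t)\le0$ in the upper half-plane. A real rational function with this property that vanishes at infinity has the stated form. ∎

Let $I_t=[\lambda_1(t),\lambda_n(t)]$. For real $z$ above the supremum or below the infimum of $r$ on $(a,t)$, the integrand of $P_t(z)$ has one sign. So $I_t$ lies between these two bounds, and in particular $I_t\subset(0,\infty)$.

**Lemma 3.2.** *For $a<t\le s$ we have $r(s)\in I_s\subset I_t$.*

*Proof.* Evaluating Lemma 3.1 at $z=\infty$ and $z=0$ gives
$$\sum c_i=G_w/Z_w,\qquad \sum c_i/\lambda_i=G_{\tilde w}/Z_{\tilde w}.$$
Since $Z_w=Z_{\tilde w}$, (2.1) expresses $r(s)$ as a weighted harmonic mean of the $\lambda_i(s)$. Hence $r(s)\in I_s$.

Now fix a real $z\notin I_t$. As long as $z\notin I_s$, we have for almost every $s$
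$$\partial_s\log|P_s(z)|=w(s)\sum_ic_i\,\frac{z-r(s)}{z-\lambda_i(s)}\ge0 .$$
So $P_s(z)$ stays away from zero. The zeros move continuously, and therefore $z$ never enters $I_s$. ∎

*Proof of Theorem 1.3.* Let $m$ and $M$ be the infimum and supremum of $r$ on $(a,b)$. They are finite by Lemma 2.1. For $t<b$,
$$r([t,b))\subset I_t\subset[m,M].$$
Thus $\lambda_1(t)\to m$ and $\lambda_n(t)\to M$ as $t\downarrow a$. Since $P_t(z)=Z_w(t)\prod(z-\lambda_i)$, we obtain
$$|P_t(m)|+|P_t(M)|=o(Z_w(t)).\tag{3.1}$$

Suppose $m<M$. One of the nonnegative functions $r-m$ and $M-r$ is at least $(M-m)/2$ on a set $A\subset(t-\ell,t)$ of measure at least $\ell/2$. We have $\int_{A^n}|\Delta|\ge c\ell^{n+d}$ uniformly in such $A$, because $\Delta$ is small only on a small part of the unit cube. By (1.1) and (2.3), the left side of (3.1) is then at least
$$cw(t)^n\ell^{n+d}\ge cZ_w(t),$$
a contradiction.

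Hence $m=M$, and $I_t$ is a single point for $t<b$. By Lemma 3.2, $r$ is constant on $(a,\infty)$. ∎

## 4 Derivation of the Criterion

Let $w=e^{-V}$ with $V$ admissible. This weight is regular. We work on a half-line $t\le t_0$ where $V$ is convex and $V'<0$, and put
$$\ell=1/|V'|,\qquad u=-V(t),\qquad u_0=-V(t_0),\qquad D(u)=\delta(t).$$
Note that
$$\frac{d\log\ell}{du}=\ell'=\frac{V''}{V'^2}\to0\qquad(t\to-\infty).\tag{4.1}$$

Let $y_i=V(x_i)-V(t)$, with $x_n=t$ and $y_n=0$. Under $\mathbb E_t$, the symmetrized density of $(y_1,\dots,y_{n-1})$ is $\pi\theta_t/\mathbb E_\pi\theta_t$, where
$$\theta_t=\prod_{i<n}\frac{\ell(x_i)}{\ell(t)}\prod_{i<j\le n}\Big(\frac{|x_i-x_j|}{\ell(t)\,|y_i-y_j|}\Big)^\beta.\tag{4.2}$$
Each factor is at most $1$ by convexity, and tends to $1$ for fixed $y$ by (4.1). So this density converges to $\pi$ in total variation. Let $\tau$ be the supremum of the total variation distance over $t\le t_0$. Then $\tau\to0$ as $t_0\to-\infty$.

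Let $\kappa$ be the one-point density of $\pi$, so that $\Lambda_{n,\beta}=1+\hat\kappa$. Equation (2.2) becomes
$$D+\kappa*D=-R(D),\qquad R(D)(u)=\log\mathbb E_te^{\sum D(u-y_i)}-\mathbb E_\pi\sum D(u-y_i).\tag{4.3}$$

For $\gamma\ge0$ set $\|D\|_\gamma=\sup_{u\le u_0}e^{-\gamma(u-u_0)}|D(u)|$. The derivative of the logarithm in (4.3) in a direction $H$ is the expectation of $\sum H(u-y_i)$ under a tilted law. If $|D|\le\epsilon\le1$, that law is within $C(\epsilon+\tau)$ of $\pi$ in total variation. Therefore $R(0)=0$ and
$$\|R(D_1)-R(D_2)\|_\gamma\le C(\epsilon+\tau)\|D_1-D_2\|_\gamma\qquad\text{if }\|D_1\|_\gamma,\|D_2\|_\gamma\le\epsilon,\tag{4.4}$$
with $C$ independent of $t_0$.

*Proof of Theorem 1.4(a).* We first show that $\delta(t)\to0$ as $t\to-\infty$. By Lemma 2.1, the functions
$$\phi_t(y)=\delta(t+\ell(t)y)$$
are bounded by one constant, on intervals that exhaust $\mathbb R$. Near $-\infty$, $\delta=V-\tilde V$ up to a constant. In the sense of distributions, therefore,
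$$\phi_t''(y)\le\ell(t)^2\big(V''(t+\ell(t)y)+2K\big).$$
The right side tends to $0$ locally uniformly, by (4.1) and $\ell\to0$.

So every sequence $t\to-\infty$ has a subsequence along which $\phi_t$ converges locally uniformly to a bounded concave function on $\mathbb R$, that is, to a constant $c_*$. The variables $(t-x_i)/\ell(t)\le y_i$ are tight under $\mathbb E_t$. Passing to the limit in (2.2) gives $nc_*=0$. Hence $\delta\to0$.

Take $g$ from Theorem 1.2(i). Then (4.3) gives $D=-R(D)-g*R(D)$, and (4.4) yields
$$\|D\|_0\le C(\|D\|_0+\tau)\|D\|_0 .$$
For $t_0$ sufficiently negative this forces $\delta=0$ on $(-\infty,t_0]$. Lemma 2.2(i) finishes the proof. ∎

*Proof of Theorem 1.4(b).* We use the Lyapunov–Perron construction of an unstable manifold. Let $\Lambda_{n,\beta}(s_0)=0$ with $\operatorname{Re}s_0>0$. Choose $\gamma\in(0,\operatorname{Re}s_0)$ such that the line $\operatorname{Re}s=\gamma$ contains no zero, and take $g$ from Theorem 1.2(ii).

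For $H$ defined on $(-\infty,u_0]$ and extended by zero, let $SH$ be the restriction of $H+g*H$ to $(-\infty,u_0]$. The operator $S$ is bounded for $\|\cdot\|_\gamma$, uniformly in $u_0$. Since $\kappa$ is supported on $(0,\infty)$, we have $SH+\kappa*SH=H$. The function $D_*=\operatorname{Re}e^{s_0(u-u_0)}$ has norm $1$ and satisfies $D_*+\kappa*D_*=0$.

By (4.4), we can fix $t_0$ and $\epsilon_0$ so that $SR$ is $\frac12$-Lipschitz on the ball of radius $2\epsilon_0$. For $|\epsilon|\le\epsilon_0$ the equation
$$D=\epsilon D_*-SR(D)$$
then has a solution with $\|D\|_\gamma\le2|\epsilon|$. It solves (4.3), and it determines $\epsilon$.

After decreasing $\epsilon_0$, Lemma 2.2(ii) extends it to a solution $\delta_\epsilon$ of (2.2) with $|\delta_\epsilon|\le C|\epsilon|$ on $\mathbb R$. The $\delta_\epsilon$ are distinct, continuous, and vanish at $-\infty$. So the corresponding twins are pairwise non-proportional.

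It remains to bound the derivatives. Write $G=G_w$, $\tilde G=G_{\tilde w}$ and $\epsilon_t=\sup_{x\le t}|\delta_\epsilon(x)|$. Since $\beta>2$, the first two $t$-derivatives of $\prod_i(t-x_i)_+^\beta$ are continuous and nonnegative. Hence $G,\tilde G\in C^2$ and
$$\big|\log(\tilde G^{(j)}/G^{(j)})(t)\big|\le(n-1)\epsilon_t\qquad(j=0,1,2).$$
As $\delta_\epsilon=\log G-\log\tilde G$, this gives
$$|\delta_\epsilon'|+|\delta_\epsilon''|\le C\epsilon_t\big[1+G''/G+(G'/G)^2\big].$$

For $t\ge t_0$ the bracket is bounded, by (2.4) and the direct estimate $G',G''\le C(1+|t|)^{\beta(n-1)}$. For $t\le t_0$ it is at most
$$1+2\beta^2\,\mathbb E_t\Big(\sum_{i<n}\frac1{t-x_i}\Big)^2\le C\ell(t)^{-2}.$$
Here we used $\theta_t\le\big((t-x_i)/(\ell(t)y_i)\big)^2$, which follows from (4.2), and $\mathbb E_\pi y_i^{-2}<\infty$. In this range $\epsilon_t\le2|\epsilon|e^{\gamma(u-u_0)}$, while $\log\ell=o(|u|)$ by (4.1). The $C^2$ bound follows. ∎

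## 5 Finite $n$ Expression of $\Lambda_{n,4}$

Let $L(s)=\mathbb E\sum_{i\le n}e^{-sx_i}$ for $\beta=4$ and the weight $e^{-x}$ on $(0,\infty)$. The smallest point is exponential with rate $n$. It is independent of the distances from it to the other points, which have law $\pi$. Hence
$$L(s)=\frac n{n+s}\,\Lambda_{n,4}(s).$$

We compute $L$ for $s>0$ by the usual Pfaffian method [1, 14]. Put $N=2n$ and $\varphi_j=L_j(x)e^{-x/2}$ for $0\le j<N$, where $L_j$ is the Laguerre polynomial. Define the matrices and vectors
$$\mathsf E_{jk}=\operatorname{sgn}(j-k),\qquad \mathsf M_{jk}=\int_0^\infty\varphi_j\varphi_ke^{-sx}dx,\qquad e=(1,\dots,1)^T,\qquad \bar e=((-1)^j)_j .$$
Then $\varphi_k'=\sum_j\varphi_j\mathsf D_{jk}$ with $\mathsf D=\frac12(\mathsf E-ee^T)$. Since $N$ is even, $\mathsf E\bar e=e$.

By de Bruijn's formula, $\mathbb E\prod(1+he^{-sx_i})$ is a constant multiple of
$$\operatorname{Pf}\big(\mathsf E+h(\mathsf M\mathsf D-\mathsf D^T\mathsf M)\big).$$
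Its logarithmic derivative at $h=0$ is $L=\operatorname{tr}(\mathsf D\mathsf E^{-1}\mathsf M)$. Thus
$$2L=\operatorname{tr}\mathsf M+\bar e^{\,T}\mathsf Me.$$

Extend $\mathsf M_{jk}$ to all $j,k\ge0$. The Laguerre generating function gives
$$\sum_{j,k}\mathsf M_{jk}\alpha^jv^k=\frac1{1-\alpha v+s(1-\alpha)(1-v)},$$
so that
$$\sum_k\mathsf M_{jk}v^k=\frac{\mu^j}{1+s-sv},\qquad\mu=\frac{s+(1-s)v}{1+s-sv}.$$
With $\zeta=\mu/v$, summing the geometric series yields
$$\operatorname{tr}\mathsf M=\operatorname*{Res}_{v=0}\frac{\zeta^N-1}{s(1-v)^2},\qquad \bar e^{\,T}\mathsf Me=\operatorname*{Res}_{v=0}\frac{(1-\mu^N)(1-v^{-N})}{1-v^2}=\operatorname*{Res}_{v=0}\frac{\zeta^N-1}{1-v^2}.$$
The last step holds because $\mu$ is analytic at $0$ and $v^{-N}/(1-v^2)$ is even.

The substitution $z=\frac1{1-v}-\frac{1-s}2$ now gives
$$2L=\operatorname*{Res}_{z=(1+s)/2}\ (\zeta^N-1)\frac{2z}{s(2z-s)},\qquad\zeta=\frac{4z^2-(1-s)^2}{4z^2-(1+s)^2}.$$
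This function is $O(z^{-2})$ at infinity. Its only other possible pole in the right half-plane is $z=s/2$, where $\zeta=\frac{1-2s}{1+2s}$.

Move the contour to the line $z=is\sigma/2$, $\sigma\in\mathbb R$, and keep the even part of the integrand. With $\omega=\frac12\big((1+\sigma^2)s+s^{-1}\big)$, we obtain
$$\frac{2n}{n+s}\Lambda_{n,4}(s)=\frac12\Big[1-\Big(\frac{2s-1}{2s+1}\Big)^{2n}\Big]+\frac1{4\pi}\int_{\mathbb R}\Big[1-\Big(\frac{\omega-1}{\omega+1}\Big)^{2n}\Big]\frac{\sigma^2\,d\sigma}{1+\sigma^2}.\tag{5.1}$$

*Proof of Theorem 1.5.* Let $\operatorname{Re}s\ge0$ and $s\ne0$. Then $\operatorname{Re}\omega\ge0$, so both fractions raised to the power $2n$ have modulus at most $1$. The integrand is $O((1+\sigma^2)^{-1})$ locally uniformly in $s$. Hence (5.1) extends to all such $s$ by analyticity and continuity.

Both brackets have nonnegative real part, and the second has positive real part for all but finitely many $\sigma$. So the right side of (5.1) has positive real part. Finally, $\Lambda_{n,4}(0)=n$. Theorem 1.4(a) gives the remaining assertions. ∎

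## 6 Large $\beta$ Limit of $\Lambda_{n,\beta}$

As $\beta\to\infty$, Laguerre ensembles freeze at the zeros of Laguerre polynomials [6]. Inverse moments at the hard edge lead to Bessel zeros [9]. We need a version of this in which $n$ may vary arbitrarily with $\beta$.

For $3\le\nu\le\infty$, let $x_1<x_2<\cdots$ be the zeros of
$$\Phi(x)=L^{(1)}_{\nu-1}(x/\nu)\quad(\nu\text{ an integer}),\qquad\Phi(x)=J_1(2\sqrt x)/\sqrt x\quad(\nu=\infty).$$
In both cases
$$x\Phi''+(2-x/\nu)\Phi'+(1-1/\nu)\Phi=0.\tag{6.1}$$
Put $x_0=0$ and $\Theta_\nu(s)=\sum_{j\ge0}e^{-sx_j}$.

**Lemma 6.1.** *If $\beta\to\infty$ and $n\to\nu$, then $\Lambda_{n,\beta}(2ns/\beta)\to\Theta_\nu(s)$ locally uniformly in $\operatorname{Re}s>0$.*

*Proof.* Let $X_i=2ny_i/\beta$ and $p_k=\sum_iX_i^{-k}$, so that $p_0=n-1$. Put
$$U_k=(k+1)p_k-\frac{p_{k-1}}n-\sum_{l=1}^{k-1}p_lp_{k-l}\qquad(k\ge1).$$
Let $\Psi$ be a monomial in $p_1,p_2,\dots$, where $p_k$ has degree $k$. For $\beta>k+\deg\Psi$, integration by parts against the vector field $(X_i^{1-k}\Psi)_i$ gives the loop equation
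$$\frac\beta2\,\mathbb E[U_k\Psi]=\mathbb E\Big[(k-1)p_k\Psi-\sum_iX_i^{1-k}\partial_i\Psi\Big].\tag{6.2}$$

Every monomial of degree $j$ is at most $p_1^j$. Taking $k=1$ and $\Psi=p_1^{j-1}$ gives
$$\Big(1-\frac{j-1}\beta\Big)\mathbb Ep_1^j\le\frac12\mathbb Ep_1^{j-1}.$$
Hence $\mathbb Ep_1^j\le1$ for $\beta\ge2j$. The right side of (6.2) is therefore bounded uniformly in $n$ and large $\beta$. By linearity in $\Psi$, $\mathbb EU_k^2=O(1/\beta)$.

By induction on $k$, each $p_k$ converges in probability, and then in mean. The limits solve the recursion $U_k=0$ with $n=\nu$, where $p_0/n$ is read as $1-1/\nu$. The numbers $\sum_{j\ge1}x_j^{-k}$ solve the same recursion, as one sees by inserting
$$-\Phi'/\Phi=\sum_{k\ge1}x^{k-1}\sum_{j\ge1}x_j^{-k}$$
into (6.1).

Thus the measures $\phi\mapsto\mathbb E\sum X_i^{-1}\phi(1/X_i)$ converge in moments to the compactly supported measure $\phi\mapsto\sum_{j\ge1}x_j^{-1}\phi(1/x_j)$. They therefore converge weakly on $[0,\infty)$. Now take $\phi(\xi)=\xi^{-1}e^{-s/\xi}$, which is continuous and bounded, locally uniformly in $s$. Vitali's theorem gives local uniformity of the convergence. ∎

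**Lemma 6.2.** *Each $\Theta_\nu$, $3\le\nu\le\infty$, has a zero in $\operatorname{Re}s>0$.*

*Proof for $\nu<\infty$.* Suppose not. Let $X=x_{\nu-1}$ and
$$B(s)=e^{-Xs}\Theta_\nu(-s)/\Theta_\nu(s).$$
The zeros $s_k$ of $\Theta_\nu$ lie in a strip $-C\le\operatorname{Re}s\le0$. Hence $\sum|\operatorname{Re}(1/s_k)|<\infty$, and $|s_k+\bar s|\le|s_k-s|$ for $\operatorname{Re}s>0$. Hadamard's factorization, together with $|\Theta_\nu(-s)|=|\Theta_\nu(-\bar s)|$, then gives $|B(s)|\le e^{C\operatorname{Re}s}$ in the right half-plane.

Also $B\to1$ uniformly as $\operatorname{Re}s\to\infty$. So $B$ is bounded, and $|B|\le1$ by the Phragmén–Lindelöf principle.

If the sets $\{x_j\}$ and $\{X-x_j\}$ were different, then $B=1\pm e^{-hs}(1+o(1))$ for some $h>0$, uniformly as $\operatorname{Re}s\to\infty$. This exceeds $1$ in modulus for a suitable $\operatorname{Im}s$. So the set $\{x_j\}$ is symmetric about $X/2$.

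The sums $\sum_{j\ge0,\,j\ne i}(x_i-x_j)^{-1}$ for $i=1$ and $i=\nu-2$ are then opposite. But (6.1) shows that this sum equals $1/(2\nu)$ for every $i\ge1$. Since $\nu\ge3$, this is a contradiction.

*Proof for $\nu=\infty$.* After rescaling $s$, the function is $\Theta(s)=1+\sum_{k\ge1}e^{-h_ks}$, where $h_k=(j_{1,k}/j_{1,1})^2$ and the $j_{1,k}$ are the positive zeros of $J_1$. Let $s_*=0.35+2.98i$. The tabulated zeros [15] give the following rounded values.

| $k$ | $h_k$ | $e^{-h_ks_*}$ |
|---|---|---|
| 1 | 1 | $-0.696-0.113i$ |
| 2 | 3.35231 | $-0.261+0.166i$ |
| 3 | 7.04943 | $-0.047-0.071i$ |
| 4 | 12.09107 | $-0.001+0.014i$ |
| 5 | 18.47720 | $0.000+0.002i$ |

The terms with $k\ge6$ are controlled by $h_k>2k^2/3$, which follows from $j_{1,k}>k\pi$. We obtain
$$|\Theta(s_*)|<0.01,\qquad|\Theta'(s_*)|>1.8,\qquad|\Theta''(s)|\le\sum h_k^2e^{-0.3h_k}<20\quad(\operatorname{Re}s\ge0.3).$$
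On the circle $|s-s_*|=0.05$ it follows that
$$|\Theta(s)-\Theta'(s_*)(s-s_*)|<0.035<0.09<|\Theta'(s_*)(s-s_*)|.$$
By Rouché's theorem, $\Theta$ has a zero inside this circle. ∎

*Proof of Theorem 1.6.* If no $\beta_0$ existed, there would be a sequence with $\beta\to\infty$ and $n\ge3$ along which $\Lambda_{n,\beta}$ has no zero in $\operatorname{Re}s>0$. Pass to a subsequence with $n\to\nu\in[3,\infty]$. Lemmas 6.1 and 6.2 then contradict Hurwitz's theorem.

Theorem 1.5 shows that $\beta_0\ge4$, so Theorem 1.4(b) applies. In the Gaussian case the new potentials have second derivative $\beta-\delta_\epsilon''\ge\beta/2$ for small $\epsilon$. ∎

## 7 Conclusion

Whether one finite $n$ distribution function describes the whole ensemble depends on $\beta$. For GOE$_n$ it does, among all weights. For GSE$_n$ it does among potentials that are semiconvex near $-\infty$. For large $\beta$ and $n\ge3$ it does not, even among uniformly convex potentials arbitrarily $C^2$-close to the Gaussian one.

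Three points remain open here:

- We have not removed the semiconvexity assumption for $\beta=4$. The proof in §3 does not apply, because it rests on Lemma 3.1.
- Theorem 1.4 does not decide the case in which all zeros of $\Lambda_{n,\beta}$ in $\operatorname{Re}s\ge0$ lie on the imaginary axis.
- Our compactness argument gives no value for $\beta_0$, and we do not know whether the change in $\beta$ occurs at a single threshold.
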